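# The Limits of Learned Reweighting in Spectral Rotation Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligning a collection of scans requires turning pairwise relative rotations, some of them wrong, into one pose per scan. A common solution alternates between a spectral synchronization layer and a module, often learned, that reweights each edge. We determine, up to constant factors, how much adversarial corruption this architecture can tolerate on expanders with $n$ vertices and a fixed relative spectral gap, when the uncorrupted rotations are exact. The answer is a fraction $\Theta(1/\sqrt{\log n})$ of the edges at each vertex. For the lower bound, we construct a single input, with symmetric scans, on which every deterministic edgewise module returns the same wrong answer at every step. This holds whatever the module's size, memory or training. For monotone reweighting, the failure survives arbitrary constant-factor changes to the weights. For the upper bound, we give an explicit module that reads only its own past residuals and recovers all rotations to any accuracy.

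## 1. Introduction

Transformation synchronization estimates the poses of $n$ scans from relative transformations measured along the edges of a graph $G$. Since pairwise matching makes mistakes, practical solvers repeatedly solve a weighted problem and revise the weights. Huang et al. [1] turned this loop into a recurrent network. Its synchronization layer rounds the lowest eigenvectors of a connection Laplacian, and its weighting module is trained from data.

Their motivation includes an exact recovery condition for a hand-designed module that deletes edges with large residuals:

$$\|L_G^+\|_{1,\infty}\,d_{\max}(\mathcal E_{\rm bad})\le 1/16. \tag{1}$$

Here $L_G$ is the graph Laplacian, the norm is the largest absolute row sum, and $d_{\max}(\mathcal E_{\rm bad})$ is the largest number of wrong measurements at a vertex. On a general expander, (1) allows a corrupted fraction of order $1/\log n$. Learning is meant to go further. How far can any choice of weighting module go?

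In this paper, we show that the limit is of order $1/\sqrt{\log n}$.

- **No edgewise module does better** (Proposition 1). One input defeats all deterministic edgewise modules simultaneously, at every recurrent depth. The failure already occurs with at most one wrong measurement per scan.
- **The obstruction is stable** (Proposition 2). For weights that do not increase with the residual, it persists even if an oracle may rescale each weight by a bounded factor.
- **The limit is attained** (Proposition 3). An explicit module tolerates a fraction $c/\sqrt{\log n}$ of arbitrary wrong rotations on every expander, provided the other rotations are exact.

The hard inputs are not ambiguous: unweighted least squares over $SO(3)^n$ solves them exactly. The obstruction lies in the architecture.

## 2. Related Works

Existing results fall into two categories. The first consists of robust methods and their guarantees. Spectral synchronization has been combined with Cauchy weights [3], learned weights [1], and weights that depend on the residual history [4]. Condition (1) extends an analysis of translation synchronization [2]. Other architectures tolerate constant corruption under additional hypotheses. Cycle-edge message passing [5] needs enough clean short cycles, and depth descent [6] needs a connectivity condition and a good initialization. For reweighted spectral rotation synchronization on general expanders, we know of no earlier adversarial guarantee of better order than (1).

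The second category consists of negative results. Maunu and Lerman [6] exhibit spurious fixed points of a least absolute deviations method. Closest to our work, Shi, Li and Lerman [7] argue informally that reweighting can stall on discrete groups, because residuals take few values. They also prove that least squares can fail when most edges at one vertex are corrupted. Our construction uses their observation about residuals. In contrast to these works, it applies to all modules at once, from the first step, with a vanishing corrupted fraction at every vertex.

Several of our tools have precedents. Structured graphs that mislead eigenvectors go back to Guattery and Miller [8]. Logarithmic losses of Laplacian inverses on expanders are studied in electrical routing [9, 10]. Our module uses smoothed reweighting with a shrinking scale, as in [11]. Its analysis uses Kato's inequality and the level-set method of De Giorgi and Stampacchia [12].

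## 3. Problem Statement and Approach Overview

### 3.1 Problem Statement

Scans $S_1,\dots,S_n$ have unknown rotations $R_i^\star\in SO(3)$. Each edge of a simple graph $G$ carries a measurement $T_{ij}=(R_{ij},\boldsymbol t_{ij})$, where $R_{ji}=R_{ij}^T\in SO(3)$. The edge is *good* if $R_{ij}=R_j^\star R_i^{\star T}$ and *bad* otherwise. Eigenvalues are listed in increasing order.

**Definition 1.** Let $\sigma,p\in(0,1)$. An input is a *$(\sigma,p)$-instance* if, for some $d>0$, all degrees are at most $d$, $\lambda_2(L_G)\ge\sigma d$, and each vertex has at most $pd$ bad edges.

**Synchronization layer.** We use the layer of [1]. It takes weights $w_{ij}\ge0$ whose support is a connected graph on all $n$ vertices. It forms the connection Laplacian $L$, with blocks

$$L_{ii}=\sum_jw_{ij}I_3,\qquad L_{ij}=-w_{ij}R_{ij}^T.$$

Let $U\in\mathbb R^{3n\times3}$ collect orthonormal eigenvectors for the three smallest eigenvalues. The output $R_i$ is an orthogonal matrix nearest to the block $U_i$. Translations are then obtained by linear least squares.

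The *status vector* of an edge contains its rotation residual $r_{ij}=\|R_{ij}-R_jR_i^T\|_F$, its translation residual, and two numbers shared by all edges. One call of the layer is a *step*.

**Definition 2.** A *weighting module* is any deterministic rule that computes $w_{ij}$ from:

1. $S_i$, $S_j$ and $T_{ij}$;
2. the edge's status vectors and its endpoints' poses at all earlier steps;
3. any information shared by all edges, such as $n$, the step number or earlier spectra.

The rule does not read the indices $i,j$.

This includes the network of [1] for all parameter values, as well as reweighted least squares for any loss and any annealing schedule.

The *error* of a step is $\min_{Q\in O(3)}\max_i\|R_i-R_i^\star Q\|_F$. A module *recovers* an instance if, for every $\varepsilon>0$, some step has error at most $\varepsilon$.

### 3.2 Approach Overview

The following heuristic explains the threshold. Suppose that edges agreeing with the current poses get weight $1$, and the others get weight $\alpha$.

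If $\alpha\ll p$, a misplaced scan is held in place by its bad edges. On the other hand, bad edges of weight $\alpha$ can shrink the eigenvector by a factor $1-\Theta(\alpha p)$ in each of about $\log n$ layers of an expander. Good edges into the shrunken region lose their influence. The module cannot see this, because rounding discards magnitudes.

Success therefore calls for

$$p\lesssim\alpha\lesssim\frac1{p\log n},$$

which is possible only if $p\lesssim1/\sqrt{\log n}$.

## 4. Approach

Section 4.1 constructs the hard instances, Section 4.2 states the lower bounds, and Section 4.3 gives the matching module. Proofs are in the appendix.

### 4.1 Hard Instances

Choose powers of two $B\ge4$, $m\ge4B$, $f\le B$ and $\Delta\in\{1,B\}$. Put

$$D=Bm,\qquad q=2D^2,\qquad h=2q+1,$$

and let $N\ge D$ be another power of two. The vertices are divided into *cells*: a base $X_0=Y_0$, two towers $X_1,\dots,X_h$ and $Y_1,\dots,Y_h$, and a top cell $Z$. Their sizes are

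$$|X_l|=|Y_l|=\Delta NB^{h-l},\qquad |Z|=N.$$

In particular, $n\le2|X_0|$.

To *join* cells $A,A'$ with degrees $(s,s')$, number their vertices, cut them into consecutive blocks of sizes $s'$ and $s$ respectively, and connect corresponding blocks completely. Each vertex of $A$ gains $s$ neighbors, and each vertex of $A'$ gains $s'$. Every cell keeps the same numbering throughout.

Let $H=\mathrm{diag}(-1,-1,1)$. The ground truth is $R_i^\star=H$ on $Z$ and $R_i^\star=I$ elsewhere. The edges are as follows.

| Edges | Degrees | Measurement | Type |
|---|---|---|---|
| An expander on $X_0$ | $D$ | $I$ | good |
| $X_l$ to $X_{l-1}$ and $Y_l$ to $Y_{l-1}$, for $1\le l\le h$ | $(D,m)$ | $I$ | good |
| $X_h$ to $Y_h$ | $(f,f)$ | $I$ | good |
| $Z$ to $Y_h$ | $(\Delta,1)$ | $I$ | bad |
| $Z$ to $X_h$ | $(D,D/\Delta)$ | $H$ | good |
| Pairs $\{2i-1,2i\}$ in $X_l$, for $q<l<h$ | $1$ | $H$ | bad |

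For the first row we use the theorem of Marcus, Spielman and Srivastava [13]. For $D\ge3$ and $j\ge0$, it gives a simple $D$-regular graph on $2^{j+1}D$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt{D-1}$.

All translations are zero, and all scans equal one $H$-invariant point set. We call an edge *plain* if it carries $I$ and *turned* if it carries $H$. Each class contains both good and bad edges. Every vertex has at most $\Delta$ bad edges.

### 4.2 Lower Bounds

**Proposition 1.** *For every $\sigma\in(0,1)$ there are constants $C,\Delta$ such that, for every $p\in(0,1)$, some $(\sigma,p)$-instance with $n\le e^{C/p^2}$ has the following properties.*

1. *Each vertex has at most $\Delta$ bad edges. If $\sigma\le1/11$, one can take $\Delta=1$.*
2. *There is a set $Z$ with $e^{-C/p^2}n\le|Z|\le n/2$ such that every weighting module, at every step, misaligns each scan in $Z$ by $180^\circ$ relative to each scan outside $Z$.*

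*There are also arbitrarily large $(\sigma,p)$-instances with both properties.*

The proof uses the fact that edges with identical data receive identical weights. For monotone reweighting, exact ties are unnecessary.

**Proposition 2.** *For every $\sigma\in(0,1)$ and $K\ge1$ there is $C$ such that, for every $p\in(0,1)$, some $(\sigma,p)$-instance with $n\le e^{C/p^2}$ has the following property. Suppose that the initial weights lie in $[1,K]$, and that the weights at each later step $t$ satisfy*

$$\rho_t(r_e)\le w_e\le K\rho_t(r_e).$$

*Here $r_e$ is the preceding residual, and $\rho_t\ge0$ is nonincreasing with $\rho_t(0)>0$. Then all steps output the same relative rotations, some of which are wrong by $180^\circ$.*

Within these bounds, the weights may be randomized, computed by message passing, or chosen with knowledge of the bad edges.

### 4.3 Weighting Module

Fix an integer $J\ge1$, and put $a=(J+1)^{-1/2}$ and $\theta_k=2^{-k}$. Each edge stores one flag for each scale $k\ge0$. All flags are initially off.

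> **Algorithm 1 (multiscale weighting).** For each sweep $t=0,1,2,\dots$:
>
> 1. Let $s_e$ be the largest $\theta_k$ whose flag is on at $e$, or $0$ if there is none.
> 2. For $k=\max(0,t-J),\dots,t$, perform step $(t,k)$. Call the layer with
> $$w_e=\frac{a\theta_k}{a\theta_k+s_e}.$$
> Turn flag $k$ of $e$ on if $r_e>\theta_k$, and off otherwise.

The first step has uniform weights, and $s_e$ stays fixed during a sweep.

**Proposition 3.** *For every $\sigma\in(0,1)$ there is $c>0$ such that the following holds on every $(\sigma,p)$-instance with $p\sqrt{J+1}\le c$.*

1. *At step $(J,0)$, there is $Q\in O(3)$ with $\|R_i-R_i^\star Q\|_F\le1/2$ for all but at most $8^{-J-1}n$ vertices.*
2. *If $8^J\ge n$, then for every $t\ge J$, step $(t,t-J)$ has error at most $2^{J-t-1}$.*

With $J=\lceil\log_8n\rceil$, error $\varepsilon$ is reached in $O(\log n\,\log(n/\varepsilon))$ steps.

## 5. Analysis of Results

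**The threshold.** Let $p^*(n,\sigma)$ be the supremum of those $p$ for which some module recovers every $(\sigma,p)$-instance on at most $n$ vertices. Propositions 1 and 3 give, for each fixed $\sigma\in(0,1)$,

$$p^*(n,\sigma)=\Theta\big(1/\sqrt{\log n}\big).$$

For small fixed $p$ and large $n$, take $J$ of order $p^{-2}$. The same propositions show that the best achievable worst-case fraction of scans with error above $1/2$ is $\exp(-\Theta(1/p^2))$.

**Comparison with (1).** We have

$$\frac{\mathrm{diam}(G)}{2d}\le\|L_G^+\|_{1,\infty}\le\frac{1+\ln n}{\sigma d}.$$

For the left inequality, apply $L_G^+$ to $L_Gx$, where $x$ is the distance from an endpoint of a diameter. For the right one, integrate over $t\ge0$ the bound

$$\|e^{-tL_G}-\mathbf 1\mathbf 1^T/n\|_{1,\infty}\le\min(2,\sqrt n\,e^{-\sigma dt}).$$

The graphs of Section 4.1 with $N=D$ have diameter $\Theta(\log n)$. So (1) certifies a worst-case fraction $\Theta(1/\log n)$. The best module improves on this by a factor of order $\sqrt{\log n}$.

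**Other methods solve the hard instances.** Let $p<\sigma/4$, and change frames so that all $R_i^\star=I$. Every bad edge of a hard instance then carries $H$, and $\|HR_i-R_j\|_F^2\ge8-\|R_i-R_j\|_F^2$. Writing $\bar R$ for the mean of the $R_i$, we obtain

$$\sum_{ij}\|R_{ij}R_i-R_j\|_F^2\ge8|\mathcal E_{\rm bad}|+(\sigma-4p)d\sum_i\|R_i-\bar R\|_F^2.$$

Thus the ground truth is the unique least squares solution, up to a global rotation.

## 6. Conclusions

We have determined the order of the adversarial corruption that edgewise reweighting can tolerate in spectral rotation synchronization on expanders. To tolerate a constant fraction, a method must leave this class or rely on informative scans.

The lower bounds are worst-case and asymptotic. They use symmetric scans and graphs far larger than current benchmarks, so they do not conflict with the empirical gains in [1]. The upper bound covers rotations with exact good edges, and its module uses memory that the network in [1] lacks. Extending it to noisy edges and translations, and finding the threshold on random regular graphs, remain open.

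## A. Overview

Section B.1 states three key lemmas. Sections B.2 to B.4 prove the propositions, and Section B.5 proves the lemmas.

## B. Proofs of Propositions

### B.1 Key Lemmas

The first two lemmas concern the instances of Section 4.1.

**Lemma 1 (expansion).** *The plain edges alone form a graph with $\lambda_2\ge1/2$. Moreover:*

1. *If $\Delta=B$, the degrees of $G$ are at most $D(1+2/B)$, and $\lambda_2(L_G)\ge D(1-B^{-1/2})^2$.*
2. *If $B=4$ and $\Delta=f=1$, the degrees are at most $2D+1$, and $\lambda_2(L_G)\ge D/5\ge(2D+1)/11$.*

Let $\Omega=X_{q+1}\cup\dots\cup X_h\cup Z$. It contains both endpoints of every turned edge. Define a symmetric matrix $M$ by

$$x^TMx=\sum_{\rm plain}w_{ij}(x_i-x_j)^2+\sum_{\rm turned}w_{ij}(x_i+x_j)^2.$$

**Lemma 2 (reduction to one eigenvector).** *Suppose that the plain weights lie in $[1,D]$ and the turned weights are nonnegative. Then $\lambda_2(M)\ge1/2$, and the indicator of the complement of $\Omega$ has Rayleigh quotient at most $q4^{-q}$. Hence $\lambda=\lambda_1(M)$ is simple and*

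$$0\le\lambda\le q4^{-q}\le\frac1{h+1}\le\frac1{2D}. \tag{2}$$

*If its eigenvector $u$ is strictly positive, the layer outputs the same $R_i$ at every vertex.*

The third lemma concerns Algorithm 1. Let $b_e=\|R_{ij}-R_j^\star R_i^{\star T}\|_F$. Call flag $k$ of $e$ *wrong* if it is on while $b_e=0$, or off while $b_e>2\theta_k$. Consider the following statement about the start of sweep $t$:

> $\mathcal I(t)$: for every $k\ge0$, there is a set $E_k$ of at most $\nu_k=8^{k-t}n$ vertices that touches every edge whose flag $k$ is wrong.

**Lemma 3 (one step).** *There is $c=c(\sigma)>0$ such that, if $p\sqrt{J+1}\le c$ and $\mathcal I(t)$ holds, then each step $(t,k)$ admits $Q\in O(3)$ with $\|R_i-R_i^\star Q\|_F\le\theta_k/2$ for all but at most $\nu_k/8$ vertices.*

### B.2 Proof of Proposition 1

Take $f=1$. If $\sigma\le1/11$, take $B=4$ and $\Delta=1$. Otherwise take $\Delta=B$, large enough that Lemma 1 gives relative gap at least $\sigma$. Choose the smallest admissible $m$ with $\Delta/D\le p$.

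Then $D=O(1/p)$ and $|Z|/n\ge1/(2\Delta B^h)\ge e^{-C/p^2}$. Taking $N=D$ gives $n\le e^{C/p^2}$, and larger $N$ gives arbitrarily large instances.

**Claim.** If all plain weights are $1$ and all turned weights equal some $\alpha\ge0$, then $u$ is strictly positive, up to sign.

The claim implies the proposition by induction. Suppose that each earlier step gave all vertices the same pose. Then all plain edges present identical data to the module, and so do all turned edges. The module therefore assigns one weight to each class. The plain weight is positive by connectivity, so we may scale it to $1$. By the claim and Lemma 2, all vertices again receive the same rotation, and the translations are zero. But the true relative rotation between $Z$ and its complement is $H$.

It remains to prove the claim. Vectors that are constant on cells form an invariant subspace of $M$. This subspace contains the test vector of Lemma 2, so it contains $u$. Write $x_l,y_l,z$ for the values of $u$ on $X_l,Y_l,Z$. Normalize so that $\|u\|_\infty=1$ and $x_0=y_0\ge0$.

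Put $A=\alpha D/\Delta$ and $\chi_l=\mathbf 1[l>q]$. For $1\le l<h$, the eigenvalue equations are

$$D(x_l-x_{l-1})=m(x_{l+1}-x_l)+(\lambda-2\alpha\chi_l)x_l, \tag{3}$$

$$D(y_l-y_{l-1})=m(y_{l+1}-y_l)+\lambda y_l. \tag{4}$$

At the top they are

$$D(y_h-y_{h-1})=x_h+z-2y_h+\lambda y_h, \tag{5}$$

$$(1-\lambda/\Delta)z+A(z+x_h)=y_h, \tag{6}$$

$$(1-\lambda/\Delta)z=D(x_h-x_{h-1})+(1-\lambda)x_h. \tag{7}$$

Here (6) is the equation at $Z$ divided by $\Delta$, and (7) is the equation at $X_h$ minus (6).

**The $Y$ tower is positive.** Take absolute values in (4) and (5) and sum. Since $D-m\ge48$,

$$\sum_{l=1}^h|y_l-y_{l-1}|\le\frac{4+h\lambda}{D-m}\le\frac5{48}.$$

Let $e_l=(|x_l|-|x_{l-1}|)_+$. Equation (3) gives $(D+m)|x_l|\le D|x_{l-1}|+m|x_{l+1}|+\lambda$, and hence $De_l\le me_{l+1}+\lambda$. Equation (7) gives $De_h\le2$. Therefore $\sum_le_l\le3/48$.

It follows that all $|x_l|$ and $|y_l|$ are at most $x_0+5/48$. By (6),

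$$(1+A)|z|\le|y_h|+A|x_h|+\lambda,$$

so $|z|\le x_0+1/8$. The normalization now forces $x_0\ge7/8$. Thus every $y_l>1/2$.

**The $X$ tower is positive.** Otherwise, let $l$ be the first index with $x_l\le0$. Then $x_l\le\min(0,2x_{l-1})$. This property passes from $l<h$ to $l+1$, because (3) gives

$$m(x_{l+1}-x_l)\le(D/2-\lambda)x_l\le mx_l.$$

Consequently $x_h\le0$ and $x_h-x_{h-1}\le x_h/2\le0$. Equation (7) gives $z\le0$. Then (6) gives $y_h\le0$, a contradiction.

**The top cell is positive.** Suppose that $z\le0$. By (6), $\alpha Dx_h\ge Ax_h>1/2$. In particular, $\alpha>1/(2D)\ge\lambda$. By (7), $x_h<x_{h-1}$.

If $q<l<h$ and $x_{l+1}\le x_l$, then (3) gives

$$D(x_{l-1}-x_l)\ge(2\alpha-\lambda)x_l\ge\alpha x_l.$$

Downward induction from $l=2q$ yields

$$x_q\ge(1+\alpha/D)^qx_h>\frac{q\alpha}{D}\cdot\frac1{2\alpha D}=1.$$

This contradicts $\|u\|_\infty=1$. ∎

### B.3 Proof of Proposition 2

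Choose $f>4K^2$ and $\Delta=B\ge16K^2f$, with $B$ large enough for relative gap $\sigma$. Take $N=D$. Let $m$ be the smallest admissible value that satisfies $\Delta/D\le p$ and exceeds a sufficiently large constant depending on $K$ and $B$. Then $\ln n=O(D^2)=O(1/p^2)$.

When all poses agree, plain edges have residual $0$ and turned edges have residual $2\sqrt2$. By induction, rescaling and Lemma 2, it suffices to prove $u>0$ whenever

$$w_e\in[1,K]\text{ on plain edges},\qquad w_e\in[\alpha,K\alpha]\text{ on turned edges},\qquad0\le\alpha\le1.$$

Scale the turned weights continuously up from zero. The lowest eigenvalue stays simple, so its eigenvector varies continuously, starting from a positive constant. It is therefore enough to show that $u\ge0$ implies $u>0$. Normalize so that $\max u=1$.

**We have $u\ge1/2$ on $Y_h$.** Let $L'$ be the weighted Laplacian of the plain edges. Since $u\ge0$, we have $L'u\le\lambda$ everywhere and $L'u\ge0$ outside $\Omega$.

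Put $T=4\ln n$. The first inequality gives $e^{-TL'}u\ge u-\lambda T$. By Lemma 1, every entry of $e^{-TL'}$ is within $n^{-2}$ of $1/n$. Comparing with a vertex where $u=1$, we obtain

$$e^{-TL'}u\ge1-\lambda T-2/n\quad\text{everywhere}.$$

Let $\zeta$ be the time at which the random walk with generator $-L'$ first hits $\Omega$. Along the walk stopped at $\zeta$, the value of $u$ is a supermartingale. Hence

$$u_i\ge1-\lambda T-2/n-\mathbb P_i(\zeta\le T).$$

Define $\psi$ to be $0$ on $X_0$, $1$ on $\Omega$, $2^{l-q-1}$ on $X_l$ for $1\le l\le q$, and $2^{l-h-2}$ on $Y_l$ for $l\ge1$. Then:

- on $Y_h$, $L'\psi\ge D/8-K(f+1)\ge0$;
- on $X_0$, $L'\psi\ge-2Km2^{-q}$;
- elsewhere outside $\Omega$, $L'\psi\ge(D/2-Km)\psi\ge0$.

For $i\in Y_h$, Dynkin's formula gives $\mathbb P_i(\zeta\le T)\le1/4+2KmT2^{-q}$. Since $T=O(D^2)$ and $q=2D^2$, we conclude that $u_i\ge1/2$ for large $m$.

Now suppose that $u_i=0$. The eigenvalue equation at $i$ becomes

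$$\sum_{j:\,ij\text{ plain}}w_{ij}u_j=\sum_{j:\,ij\text{ turned}}w_{ij}u_j. \tag{8}$$

**There is no zero in $X_h$.** The equation at any $j\in Z$ gives $\alpha Du_j\le K\Delta+\lambda\le2K\Delta$. For $i\in X_h$, the right side of (8) is therefore at most $2K^2$. The left side is at least $f/2>2K^2$.

**There is no zero in $Z$.** Let $x_l=\max_{X_l}u$. For $i\in Z$, (8) gives $x_h\ge\Delta/(2K\alpha D)$. In particular, $\alpha\ge1/D\ge2\lambda$.

For $q<l<h$, the equation at a maximizer in $X_l$ gives

$$D_l(x_l-x_{l-1})+m_l(x_l-x_{l+1})+\tfrac\alpha2x_l\le0, \tag{9}$$

where $D_l\in[D,KD]$ and $m_l\in[m,Km]$ are sums of incident weights. At a maximizer in $X_h$, it gives $x_h-x_{h-1}\le2Kf/D$.

Set $\tilde x_l=x_l-(4Kf/D)2^{l-h}$. Since $D_l\ge2m_l$, this sequence also satisfies (9). Moreover,

$$\tilde x_{h-1}\ge\tilde x_h\ge\frac{\Delta}{4K\alpha D}.$$

Downward induction gives $\tilde x_{l-1}\ge(1+\alpha/(2KD))\tilde x_l$ for $q<l<h$. Thus

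$$\tilde x_q>\frac{q\alpha}{2KD}\cdot\frac{\Delta}{4K\alpha D}=\frac\Delta{4K^2}>1,$$

a contradiction.

**There is no other zero.** The plain graph is connected. So if $u$ has a zero, it has a zero $i$ with a positive plain neighbor. By (8), $i$ has a turned edge. By the preceding cases, this is a matching edge $ij$.

The vertices $i$ and $j$ have the same plain neighbors. Let $\Sigma>0$ be the sum of $u$ over them. The equation at $j$ gives $(D-\lambda)u_j\le K\Sigma$. The right side of (8) is then at most $K^2\Sigma/(D-1)<\Sigma$, while the left side is at least $\Sigma$. ∎

### B.4 Proof of Proposition 3

The statement $\mathcal I(0)$ is trivial. Assume $\mathcal I(t)$, and apply Lemma 3 to step $(t,k)$. If neither endpoint of $e$ is exceptional, then $|r_e-b_e|\le\theta_k$, so its new flag $k$ is not wrong.

This proves $\mathcal I(t+1)$ at every updated scale. The scales $k\ge t+1$ are trivial. For $t\le J$ there are no other scales, so $\mathcal I(J)$ holds. Lemma 3 at step $(J,0)$ gives part 1.

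Now let $8^J\ge n$. For $k<t-J$ we have $\nu_k<1$, so no flag at scale $k$ is wrong, and these flags do not change. Hence $\mathcal I(t)$ holds for all $t$. At step $(t,t-J)$, the number of exceptions in Lemma 3 is less than one. This gives part 2. ∎

### B.5 Proofs of Key Lemmas

#### B.5.1 Proof of Lemma 1

By the Courant–Fischer theorem, it suffices to bound the quadratic forms on vectors $x$ with $\sum_{i\in X_0}x_i=0$. We use

$$(x_i-x_j)^2\ge(1-\epsilon)x_i^2-(1/\epsilon-1)x_j^2. \tag{10}$$

Apply (10) with $\epsilon=B^{-1/2}$ to every edge between consecutive tower cells, with $i$ in the higher cell. Add the contribution of the base expander. The resulting coefficient of $x_i^2$ is:

- $D(1-\epsilon)$ on $X_h\cup Y_h$;
- $D(1-\epsilon)^2$ on the intermediate cells;
- at least $D(1-\epsilon)^2+m-2\sqrt D\ge D(1-\epsilon)^2$ on $X_0$.

For the plain graph, add the edges from $Z$ to $Y_h$, using (10) with parameter $1/2$. Vertices of $Z$ gain $\Delta/2$, and vertices of $Y_h$ lose $1$.

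For part 1, instead add the edges from $Z$ to $X_h$ with parameter $B^{-1/2}$. For part 2, add them with parameter $4/5$, which leaves $D/5$ on $Z$ and $D/4$ on $X_h$. The degree bounds follow from the table. ∎

#### B.5.2 Proof of Lemma 2

Let $\bar L$ be the ordinary weighted Laplacian. Both $M$ and $\bar L$ dominate the unweighted Laplacian of the plain edges. So their second eigenvalues are at least $1/2$.

The edges leaving $\Omega$ are plain, and their number is

$$m|X_q|+(f+1)|Y_h|\le DB^{-q}|X_0|.$$

The test vector thus has Rayleigh quotient at most $D^2B^{-q}\le q4^{-q}$.

After reordering coordinates, $L=M\oplus M\oplus\bar L$. Its three smallest eigenvalues are $0,\lambda,\lambda$, and the fourth is at least $1/2$. Taking $\|u\|_2=1$, we get $U_i=\mathrm{diag}(u_i,u_i,n^{-1/2})Q$ for a single $Q\in O(3)$. If $u_i>0$, the nearest orthogonal matrix is $Q$. ∎

#### B.5.3 Proof of Lemma 3

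Conjugating $L$ by $\mathrm{diag}(R_i^\star)$, we may assume that all $R_i^\star=I$. Put

$$\tau=a\theta_k,\qquad\beta=p/a\le c,\qquad\omega_l=\tau+\theta_l\quad(k\le l\le t).$$

Then $p\le\beta$ and $p\omega_l\le2\beta\tau$, and all weights lie in $[\tau/2,1]$. We take $c$ sufficiently small in terms of $\sigma$ throughout.

Let $\bar L$ be the ordinary weighted Laplacian, let $F_i=\sum_jw_{ij}b_{ij}$, and let $\mu=\lambda_3(L)$. Rescale $U$ so that $U^TU=nI$, and write $LU=U\Lambda$.

**Step 1: influence of the bad edges.** We show that, for $k\le l\le t$ and $|A|\le\nu_l$,

$$\|F\mathbf 1_A\|_2\le24pd\,\omega_l\sqrt{\nu_l},\qquad\mu\le24pd\,\omega_l\le48\beta d\tau. \tag{11}$$

A bad edge has $2\theta_j<b_e\le4\theta_j$ for some $j\ge0$. If it does not touch $E_j$, then $s_e\ge\theta_j$, so $w_eb_e\le4\tau$. Otherwise $w_eb_e\le4\theta_j$.

Let $c_j(i)$ count the bad edges at $i$ that touch $E_j$. Then

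$$F\le4pd\tau+4\sum_j\theta_jc_j,\qquad c_j(i)\le pd,\qquad\sum_ic_j(i)\le2pd\nu_j.$$

Hence $\|c_j\mathbf 1_A\|_2\le pd\min(\sqrt{\nu_l},\sqrt{2\nu_j})$. The first bound in (11) follows from

$$\sum_{j\ge l}\theta_j=2\theta_l,\qquad\sum_{j<l}\theta_j\sqrt{2\nu_j/\nu_l}\le4\theta_l.$$

Testing $L$ on the three-dimensional space of constant vectors gives

$$\mu\le\frac2n\sum_ew_eb_e\le\frac{\|F\|_2}{\sqrt n}\le24pd\,\omega_t.$$

Since $\omega_t\le\omega_l$, this proves the second bound.

**Step 2: shrinking a level set.** Fix an integer $\kappa$ with $8^{-\kappa}\le\sigma/144$. Put

$$C_0=144000\cdot2^\kappa/\sigma,\qquad\delta_l=C_0p\,\omega_l^2/\tau.$$

Suppose that $x\in\mathbb R^n$ and $A=\{i:x_i>\eta\}$ satisfy

$$|A|\le\min(\nu_l,n/2),\qquad\sum_{i\in A}\big((\bar Lx)_i\big)_+\le200pd\,\omega_l\nu_l. \tag{12}$$

We claim that at most $\nu_l/144$ vertices have $x_i>\eta+\delta_l$.

Let $\varphi=\min((x-\eta)_+,\delta_l)$. It is a nondecreasing 1-Lipschitz function of $x$, so

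$$\varphi^T\bar L\varphi\le\varphi^T\bar Lx\le200pd\,\omega_l\nu_l\delta_l. \tag{13}$$

If the claim fails, then $\|\varphi\|_2^2>\delta_l^2\nu_l/144$. Since $|A|\le n/2$, the unweighted energy $\varphi^TL_G\varphi$ is at least $\sigma d\|\varphi\|_2^2/2$. We discard two groups of edges from this energy.

- The bad edges contribute at most $pd\|\varphi\|_2^2\le\sigma d\|\varphi\|_2^2/8$, because $\varphi\ge0$.
- The set $\bigcup_{j<l-\kappa}E_j$ has at most $8^{-\kappa}\nu_l/7$ vertices. Edges touching it contribute at most $d\delta_l^28^{-\kappa}\nu_l/7\le\sigma d\|\varphi\|_2^2/7$.

The remaining edges contribute at least $\sigma d\|\varphi\|_2^2/5$. They are good, and their flags at scales $j<l-\kappa$ are off. So they have $s_e\le2^\kappa\theta_l$ and $w_e\ge2^{-\kappa}\tau/\omega_l$. Therefore

$$\varphi^T\bar L\varphi>\frac{\tau}{2^\kappa\omega_l}\cdot\frac{\sigma d\,\delta_l^2\nu_l}{720}=200pd\,\omega_l\nu_l\delta_l,$$

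contradicting (13). This proves the claim.

Since $t-k\le J$, the increments satisfy

$$\sum_{l=k}^t\delta_l\le2C_0p\Big((J+1)\tau+\frac{4\theta_k^2}{3\tau}\Big)\le5C_0\beta\theta_k\le\frac{\theta_k}{24}. \tag{14}$$

The choice $a=(J+1)^{-1/2}$ balances the two terms in parentheses.

**Step 3: a well-conditioned center.** We have

$$(\bar LU)_i=U_i\Lambda+\sum_jw_{ij}(R_{ij}^T-I)U_j.$$

By Cauchy–Schwarz and (11),

$$\sum_i\|(\bar LU)_i\|_F\le\sum_i(\mu+F_i)\|U_i\|_F\le84pd\,\omega_tn.$$

Let $\hat U$ be an entrywise median of the blocks $U_i$, and put $g_i=\|U_i-\hat U\|_F$. Apply Step 2 with $l=t$ to each of the nine entries and to their negatives. It follows that $g_i\le3\delta_t$ for all but at most $18n/144=n/8$ vertices.

Let $\bar U$ be the mean block. The good edges form a graph with $\lambda_2\ge(\sigma-2p)d\ge\sigma d/2$. Hence

$$\frac{\tau\sigma d}4\sum_i\|U_i-\bar U\|_F^2\le\mathrm{tr}(U^TLU)\le3n\mu.$$

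By (11), the mean of $\|U_i-\bar U\|_F^2$ is at most $576\beta/\sigma\le1/100$. Since

$$\bar U^T\bar U=I-\frac1n\sum_i(U_i-\bar U)^T(U_i-\bar U),$$

the singular values of $\bar U$ lie in $[0.99,1]$.

At least $3n/4$ blocks are within $1/5$ of $\bar U$, and one of these also has $g_i\le3\delta_t\le1/8$. So the singular values of $\hat U$ lie in $[1/2,3/2]$.

**Step 4: passing through the levels.** Let $V_i=U_i-\hat U$. Then

$$(LV)_i=U_i\Lambda-\sum_jw_{ij}(I-R_{ij}^T)\hat U.$$

The triangle inequality gives Kato's inequality in the form

$$(\bar Lg)_i\le\|(LV)_i\|_F\le\mu g_i+3\mu+\tfrac32F_i. \tag{15}$$

Set $\eta_{t-1}=3\delta_t$, and $\eta_{l-1}=\eta_l+\delta_l$ for $k\le l<t$. By (14), all these levels are at most $\theta_k/8$. We show by downward induction that $A_l=\{i:g_i>\eta_l\}$ has at most $\nu_l$ vertices. Step 3 gives the case $l=t-1$.

Assume the statement for some $l$ with $k\le l<t$, and let $\varphi=(g-\eta_l)_+$. On $A_l$, (15) gives $\bar Lg\le\mu\varphi+4\mu+\frac32F$. By (11),

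$$\frac{\tau\sigma d}4\|\varphi\|_2^2\le\varphi^T\bar L\varphi\le\varphi^T\bar Lg\le\mu\|\varphi\|_2^2+132pd\,\omega_l\sqrt{\nu_l}\,\|\varphi\|_2.$$

Thus $(\sigma/4-48\beta)\|\varphi\|_2\le264\beta\sqrt{\nu_l}$, and so $\|\varphi\|_2\le\sqrt{\nu_l}$. Consequently,

$$\sum_{i\in A_l}\big((\bar Lg)_i\big)_+\le\mu\nu_l+132pd\,\omega_l\nu_l\le156pd\,\omega_l\nu_l.$$

This verifies (12). Step 2 gives $|A_{l-1}|\le\nu_l/144\le\nu_{l-1}$, completing the induction. In particular, $g_i\le\theta_k/8$ for all but at most $\nu_k/8$ vertices.

**Step 5: rounding.** Write $\hat U=QP$, with $Q\in O(3)$ and $P\succeq I/2$. Since $R_i$ maximizes $\langle U_i,\cdot\rangle$ over $O(3)$,

$$\tfrac14\|Q-R_i\|_F^2\le\langle\hat U,Q-R_i\rangle\le\langle\hat U-U_i,Q-R_i\rangle\le g_i\|Q-R_i\|_F.$$

Hence $\|R_i-Q\|_F\le4g_i\le\theta_k/2$ for all but at most $\nu_k/8$ vertices. ∎
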